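# A Square-Root Law for Over-the-Air Computation Without Frame Synchronization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-asynchronous federated learning (FL) based on over-the-air computation (AirComp) forces all uploads to start together. This paper studies what is lost without that alignment. We consider $K$ clients on a Gaussian channel with equalized gains and no feedback, each starting with an unknown integer offset among $D$ values. Guard intervals give a computation rate of order $1/D$. We construct codes that compute modular sums, for a modulus chosen by the code, at a rate of order $1/\sqrt D$ at fixed signal-to-noise ratio and for any $K$. A converse for arbitrary codes shows that this is optimal up to powers of $\ln D$ once $K\ge\exp(C\ln^4D)$. In that range we determine the capacity, to the same accuracy, at every signal-to-noise ratio $P\ge2$. We also show, for all $K$ and $D$, that the optimal cost of exact linear AirComp is $\Theta(\min\{D,K/\ln K\})$ channel uses per coordinate.**

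***Index Terms*—Asynchronous federated learning, over-the-air computation, computation capacity, frame synchronization.**

## I. Introduction

AirComp lets a parameter server (PS) obtain the sum of many model updates with a bandwidth that does not grow with the number of clients [2], [3]. For this, corresponding coordinates must reach the PS together. Zheng *et al.* [1] identify this requirement as the obstacle to combining AirComp with asynchronous training. Their SA-AirFed framework meets it by postponing every upload to a common slot boundary. This leaves a basic question open: is a common frame clock necessary for AirComp, and how much rate survives without it?

For sending separate messages, bounded frame offsets cost no capacity [4]. Computing a sum is different. Asynchronous compute-and-forward and physical-layer network coding have been treated by receiver processing [5] and by quasi-cyclic codes [6]. Such codes yield combinations of *shifted* messages, whereas FL needs the unshifted sum. In the AirComp literature, [7] estimates the sum under small timing errors, and [8] designs receive filters that are unbiased under a delay bound. Noncoherent methods [9]–[11] tolerate coarse timing but return statistical estimates. The degrees-of-freedom analysis in [12] concerns synchronized transmitters.

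To our knowledge, the general solutions available for exact sums are a guard interval for every symbol, which costs a factor $D$, and orthogonal access, which costs a factor $K$. We know of no earlier converse that captures the effect of the offsets.

Our starting point is arithmetic. Take an integer sequence of prime period $p$ and remove its mean. What remains still determines the sum over one period modulo $p$, and no shift changes that residue. Different primes occupy different frequencies, and $O(D)$ samples suffice to separate all primes up to $\sqrt D$. The contributions are as follows.

- We construct codes for modular sums with rate $\Omega(1/\sqrt D)$ at fixed power, for any number of clients. Neither the clients nor the PS need to know the offsets.
- We prove a converse for arbitrary nonlinear codes. For $K\ge\exp(C\ln^4D)$ it matches our codes up to powers of $\ln D$, uniformly in $K$ and $P\ge 2$.
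- We determine the cost of exact linear AirComp up to absolute constants. For large $D$, superposition gains a factor of order $\ln K$ over orthogonal access, and no more.

Section II gives the model. Section III states the capacity theorem and the ingredients of its converse. Section IV constructs the codes, Section V treats linear AirComp, and Section VI concludes. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

TABLE I: Notation Summary

| Notation | Definition |
|---|---|
| $K,\ D,\ P$ | Number of clients, number of possible offsets, power |
| $T,\ z$ | Codeword length, delay by one sample |
| $\mathbb G,\ \beta$ | Group of inputs, and $\beta=\ln\lvert\mathbb G\rvert$ |
| $\mathsf C(K,D,P)$ | Computation capacity in nats per channel use |
| $\Gamma(K,D)$ | Least cost of exact linear AirComp |
| $N_s$ | White Gaussian noise of variance $s$ |

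## II. System Model

### A. Frame-Asynchronous Aggregation

We identify a real sequence with the polynomial $\sum_tX[t]z^t$. Client $u$ sends a sequence $X_u$ of length $T$, and the PS receives the $T+D-1$ samples of

$$Y=\sum_{u=1}^K z^{d_u}X_u+N_1,\qquad d_u\in\{0,\dots,D-1\}.\tag{1}$$

Thus the channel gains are equalized and the clients share a symbol grid, but they have no common frame origin. The offsets are fixed during a codeword and unknown to the clients. There is no feedback.

### B. Problem Formulation

**Definition 1 (Computation Capacity).** A code consists of a finite abelian group $\mathbb G$, encoders $X_u:\mathbb G\to\mathbb R^T$ with $\|X_u(w)\|^2\le PT$, and a decoder, which may depend on the offsets. The inputs $W_u$ are independent and uniform on $\mathbb G$. The error $\varepsilon$ is the largest probability, over all offsets, that the decoder fails to output $\sum_uW_u$. The capacity $\mathsf C(K,D,P)$ is the supremum of the rates $\beta/T$ attainable with $T\to\infty$ and $\varepsilon\to0$.

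The capacity is nonincreasing in $D$. It is also nonincreasing in $K$, because the PS can simulate absent clients. Revealing all inputs but one gives $\mathsf C\le\frac12\ln(1+P)$.

**Definition 2 (Linear Cost).** An exact linear scheme consists of linear maps $V_u:\mathbb R^B\to\mathbb R^T$ such that, for all offsets,

$$\sum_uz^{d_u}V_uw_u=0\quad\Longrightarrow\quad\sum_uw_u=0.\tag{2}$$

Equivalently, the sum is recoverable in the absence of noise. The cost of the scheme is $(T+D-1)/B$, and $\Gamma(K,D)$ is the infimum of these costs.

## III. Capacity Analysis

For $K,D\ge2$ and $P\ge2$, define

$$\lambda=\min\{D,\ \ln(KD),\ \ln P\},\qquad \Psi=\frac{\ln P}{\sqrt{D\lambda}}.\tag{3}$$

**Theorem 1 (Square-Root Law).** Let $K,D\ge2$ and $P\ge2$.

1) For every $K$, we have $\mathsf C\ge c/\sqrt D$ and $\mathsf C\ge c\Psi/\sqrt{\ln D}$. If $P\ge D^C$, then $\mathsf C\ge c\Psi$.
2) If $K\ge\exp(C\ln^4D)$, then $\mathsf C\le C(\ln D)^{11/2}\,\Psi$.
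3) In the limit of many clients,
$$\lim_{K\to\infty}\mathsf C(K,D,P)\le C\ln^2D\left(\sqrt{\frac{\ln P}{D}}+\frac{\ln P}{D}\right).$$

*Proof:* See Section IV for part 1 and Appendix B for parts 2 and 3.

**Remark 1 (Three Regimes).** In the range of part 2, and up to powers of $\ln D$, the capacity is

$$\sqrt{\frac{\ln P}{D}},\qquad \frac{\ln P}{\sqrt{D\ln K}},\qquad\text{or}\qquad\frac{\ln P}{D},$$

according to whether $\ln P$, $\ln K$ or $D$ is the smallest. Guard intervals have rate of order $\ln P/D$. They can therefore be order-optimal only when both $P$ and $K$ are exponential in $D$.

**Remark 2 (Necessity of a Frame Clock).** Apply part 2 with $D$ replaced by $\min\{D,\lfloor\exp(c(\ln K)^{1/4})\rfloor\}$. At fixed power, this gives $\mathsf C\to0$ whenever both $K$ and $D$ grow. In model (1), no code can fully replace the alignment imposed in [1].

The converse has three steps. The first shows that a code for many clients must also decode combinations that the channel never produces. Its proof uses the diminishing entropy increments of independent sums, an idea from [13]. We write $\|b\|_1$ for the sum of the absolute values of the coefficients of $b$.

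**Lemma 1 (Closure).** Consider a code with error $\varepsilon$, and integers $n\ge T+D$ and $1\le L<K$. Some client's encoder $X$ has the following property. If $b_j\in\mathbb Z[z]$ have degree less than $D$ and $\sum_j\|b_j\|_1\le L$, and the $W_j$ are independent and uniform, then

$$H\Big(\sum_jb_j(1)W_j\ \Big|\ \sum_jb_jX(W_j)+N_{1/2}\Big)\le\ln2+\varepsilon\beta+2\eta,\tag{4}$$

where $\eta=\frac{L^2D}{K}\left(\beta+\frac n2\ln(1+2LK^2P)\right)$.

The second step uses such combinations to pack many decodable messages into one signal.

**Definition 3 (Ladder).** A ladder with $m$ steps consists of nonzero polynomials $a,r_1,\dots,r_m\in\mathbb Z[z]$ with $a(1)=1$, $r_j(1)=0$ and $\deg(ar_1\cdots r_m)<D$. For $0\le i\le j\le m$, put $b_{ij}=a\,r_{i+1}\cdots r_j$. The weight and the envelope of the ladder are

$$L=\max_i\sum_{j\ge i}\|b_{ij}\|_1,\qquad \Omega(z)=\max\Big\{1,\ \max_{i\le j}|b_{ij}(z)|\Big\}.$$

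**Lemma 2 (Ladder Bound).** For every ladder with $K\ge(2LD)^4$,

$$\mathsf C\le\frac{C}{m+1}\left(\ln P+\ln D+\frac1{2\pi}\int_0^{2\pi}\ln\Omega(e^{\mathrm i\theta})\,d\theta\right).\tag{5}$$

The factors $1-z,1-z^2,\dots,1-z^x$ provide $x$ steps within degree $x^2$, which is the source of the square root. Their partial products, however, have exponentially large coefficients. The third step removes this growth. On the unit circle, define

$$M_x(z)=\max_{I}\prod_{l\in I}|1-z^l|,\tag{6}$$

where $I$ ranges over the intervals of $\{1,\dots,x\}$, including the empty one. Thus $1\le M_x\le2^x$.

**Lemma 3 (Integer Multiplier).** For every power of two $x\ge4$, there is $a\in\mathbb Z[z]$ with $a(1)=1$ and $\deg a\le Cx^2\ln^3x$ such that $|a|M_x\le\exp(C\ln^4x)$ on the unit circle.

The three lemmas are proved in Appendix A.

## IV. Offset-Invariant Aggregation Algorithm

### A. Outer Code

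An *inner scheme* has length $T_0$, including $D-1$ final zeros, and energy at most $PT_0$. For all inputs in $\mathbb Z_q^J$ and all offsets, it returns their sum with probability at least $19/20$. Any inner scheme gives

$$\mathsf C\ge\frac{J\ln q}{4T_0}.\tag{7}$$

Indeed, for every prime $p$, the Gilbert–Varshamov bound gives long linear codes over $\mathbb Z_p$ of rate $1/4$ and relative distance at least $1/5$. Lifting a generator matrix to $\mathbb Z_{p^k}$ preserves both parameters. The Chinese remainder theorem then gives such a code over $\mathbb Z_q$.

All clients apply this code and send each of its symbols by the inner scheme. The sum of their codewords is a codeword. With probability tending to one, fewer than a tenth of its symbols are received incorrectly, which proves (7).

### B. Fixed Power

Let $x=\lceil\sqrt D\,\rceil$ and $q=\prod_{p\le x}p$, where $p$ ranges over primes. Let $n=C_0x^2$ for a large integer constant $C_0$, and put $\alpha^2=64x\ln(40x^2)/n$.

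> **Algorithm 1: Inner scheme at fixed power**
>
> **Client side**, with input $w\in\mathbb Z_q$:
> 1. For each prime $p\le x$, form a $p$-periodic binary sequence with $w\bmod p$ ones per period, and subtract its mean.
> 2. Add these sequences, multiply by $\alpha$, and send $n+D-1$ samples followed by $D-1$ zeros.
>
> **Server side:**
> 1. Keep the samples $t=D-1,\dots,n+D-2$ and divide them by $\alpha$.
> 2. By least squares, fit a sum of zero-mean $p$-periodic sequences $y_p$.
> 3. Round each $y_p[t]-y_p[0]$ to an integer, for $0\le t<p$, and add the results modulo $p$.
> 4. Combine the residues by the Chinese remainder theorem.

Every client is active throughout the retained window. Without noise, $y_p$ is an integer sequence $s_p$ minus its mean, and $\sum_{t<p}s_p[t]\equiv\sum_uw_u\pmod p$ for all offsets. Step 3 returns $\sum_{t<p}s_p[t]-p\,s_p[0]$, which has the same residue.

To control noise and power, we use the Montgomery–Vaughan inequality [14]. If the frequencies $\theta_j$ are $\delta$-separated modulo one, then over any $n'$ consecutive integers $t$,

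$$\Big|\sum_t\Big|\sum_jc_je^{2\pi\mathrm it\theta_j}\Big|^2-n'\sum_j|c_j|^2\Big|\le\delta^{-1}\sum_j|c_j|^2.\tag{8}$$

Our frequencies $j/p$, with $0<j<p\le x$, are $x^{-2}$-separated. The least-squares Gram matrix therefore has smallest eigenvalue at least $n/2$. Each difference in step 3 is a linear functional of the Fourier coefficients with squared norm at most $4x$. Its Gaussian error has variance at most $8x/(\alpha^2n)$. There are at most $x^2$ differences, so the failure probability is at most

$$2x^2\exp\big(-\alpha^2n/(64x)\big)=1/20.$$

By (8) and Chebyshev's prime estimates, the power is at most $C\alpha^2x/\ln x\le C/C_0\le1$. The same estimates give $\ln q\ge cx$. Since $T_0\le3n$, (7) yields $\mathsf C\ge c/\sqrt D$.

### C. High Power

Assume $P\ge D^C$. If $\lambda\ge D/2$, guard intervals suffice. Each client sends the single pulse $4\sqrt D\,w$, with $0\le w<q=\lfloor\sqrt P/4\rfloor$. The PS adds $D$ samples, rescales and rounds. This gives $\mathsf C\ge c\ln P/D\ge c\Psi$.

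Now let $\lambda<D/2$, and write $\Phi_p=1+z+\dots+z^{p-1}$. For an integer $1\le k\le D$, put $\kappa=k\ln(2D/k)$. Let $x$ be the largest prime with $k\sum_{p\le x}(p-1)\le D$, and put $q=\prod_{p\le x}p^k$. Chebyshev's estimates give

$$\ln q\ge ck\sqrt{(D/k)\ln(2D/k)}=c\sqrt{D\kappa}.\tag{9}$$

A client with input $w\in\mathbb Z_q$ forms the first $2D$ coefficients of the power series

$$\sum_{p\le x}\frac{w\bmod p^k}{\Phi_p(z)^k}.\tag{10}$$

The coefficients of $1/\Phi_p$ lie in $\{0,\pm1\}$, and $x\le2D/k$. Hence the entries of (10) are integers of magnitude at most $x^{k+1}\binom{2D+k}{k}\le e^{C_1\kappa}$, for an absolute constant $C_1\ge1$.

Let $R_p\in\mathbb Z[z]$ be the remainder of $\sum_u(w_u\bmod p^k)z^{d_u}$ on division by $\Phi_p^k$. The noiseless samples $D,\dots,2D-1$ are the corresponding coefficients of $\sum_pR_p/\Phi_p^k$. This is a proper rational function whose known denominator has degree at most $D$. Any $D$ consecutive coefficients determine it, and partial fractions then determine every $R_p$. Since $\Phi_p(1)=p$,

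$$R_p(1)\equiv\sum_uw_u\pmod{p^k}.$$

Thus the PS obtains the sum modulo $q$.

As $k$ runs from $1$ to $D$, the value $\kappa$ runs from $\ln(2D)$ to $D\ln2$ and at most doubles in each step. Since $\ln(2D)\le\lambda<D/2$ and $P\ge D^C$, we can choose $k$ with $c\lambda\le\kappa\le\lambda$ and $e^{C_1\kappa}\le P^{1/8}$.

Put $b=2K\lceil e^{C_1\kappa}\rceil+1$ and $J=1+\lfloor\ln P/(8\ln b)\rfloor$. Each client stacks $J$ sequences of the form (10) as balanced digits in base $b$. Adding $K$ such signals causes no carries. The stacked entries have magnitude at most $2P^{1/4}$, so they can be sent with gain $P^{1/4}/2$. Rounding then removes the noise from all required samples with probability at least $19/20$.

We have $J\ge c\ln P/\lambda$. This is immediate if $\lambda=\ln P$, and it follows from $\ln b\le C\lambda$ if $\lambda=\ln(KD)$. Equations (7) and (9) now give $\mathsf C\ge c\Psi$.

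Finally, if $P<D^C$, then $\Psi\le C\sqrt{\ln D/D}$, and Section IV-B gives $\mathsf C\ge c\Psi/\sqrt{\ln D}$. This proves part 1 of Theorem 1. ■

**Remark 3 (Gradient Aggregation).** If each weighted and quantized gradient entry is represented by an integer in $[0,q/K)$, the modular sum is the exact integer sum. When $\ln q\ge2\ln K$, this restriction costs at most half the rate. That condition holds in Section IV-B if $\ln K\le c\sqrt D$. It holds in Section IV-C if $\ln(KD)\le\min\{cD,\ln P\}$.

## V. Comparison With Linear AirComp

Analog AirComp is based on linear precoding. We determine the cost of exact linear schemes with no restriction on the number of clients.

**Theorem 2 (Linear AirComp).** For all $K,D\ge2$,

$$c\min\Big\{D,\frac K{\ln K}\Big\}\le\Gamma(K,D)\le C\min\Big\{D,\frac K{\ln K}\Big\}.$$

*Proof:* See Appendix C.

**Remark 4 (Gain From Coding).** A fixed linear scheme resolves $\frac12\ln P+O(1)$ nats per coordinate as $P\to\infty$. For $K\ge D\ln D$, it therefore delivers $O(\ln P/D)$ nats per channel use. If also $\ln K\le cD$, the codes of Section IV-C compute exact integer sums faster, as $P\to\infty$, by a factor of at least $c\sqrt{D/\ln K}$.

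**Remark 5 (Large Offsets).** However large $D$ is, linear AirComp improves on orthogonal access by a factor of order $\ln K$. The construction is a form of blind alignment, in the spirit of [15]. It uses the multiplicative relations among the phases that one delay produces on different subcarriers.

## VI. Conclusion

For unknown integer frame offsets and $K\ge\exp(C\ln^4D)$, we determined the modular computation capacity up to powers of $\ln D$. At fixed power it is $D^{-1/2+o(1)}$, whereas guard intervals give order $1/D$. For exact linear schemes, we determined the cost up to constants for all $K$ and $D$. The logarithmic factors and the nonlinear capacity for smaller $K$ remain open. The results do not cover fractional offsets, and the constants have not been optimized.

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Pad all signals to length $n$. A *pair* $\xi=(R,V)$ consists of a finitely valued random signal $R$ and a label $V\in\mathbb G$. Pairs are added componentwise, and noise is added to the first component. Put $I_s(\xi)=I(\xi;\xi+N_s)$. For independent pairs $\xi$ and $\zeta$, the chain rule gives

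$$I_s(\xi+\zeta)-I_s(\zeta)=I(\xi;\xi+\zeta+N_s),\qquad I_s(\xi)=I(R;R+N_s)+H(V\mid R+N_s).\tag{11}$$

*Choice of a client.* Let $s=1/(2L)$ and $\xi_{u,d}=(z^dX_u(W_u),W_u)$. Order the clients at random and give them independent uniform offsets. Let $f(j)$ be the average, over these choices, of $I_s$ of the sum of the first $j$ pairs.

By (11), exchangeability and data processing, the increments of $f$ are nonnegative and nonincreasing. Also $f(K)\le\beta+\frac n2\ln(1+2LK^2P)$. For $g=\lfloor(K-1)/L\rfloor$, it follows that $f(g+1)-f(g)\le Lf(K)/K$.

By averaging, we can fix a client $u$ and $L$ disjoint groups of $g$ other clients, with offsets, whose pair sums $\zeta_1,\dots,\zeta_L$ satisfy

$$\sum_{l=1}^L\sum_{d=0}^{D-1}I(\xi_{u,d};\ \xi_{u,d}+\zeta_l+N_s)\le\eta.\tag{12}$$

Put $X=X_u$ and $\zeta=\sum_l\zeta_l=(R_\zeta,V_\zeta)$. Fano's inequality, after conditioning on the inputs outside these groups, gives

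$$H(V_\zeta\mid R_\zeta+N_1)\le\ln2+\varepsilon\beta.\tag{13}$$

*Positive combinations.* Let $\xi$ be a sum of at most $L$ pairs, each distributed as some $\xi_{u,d}$. These pairs may depend on one another, but are jointly independent of the $\zeta_l$. Pass the $l$-th pair through the channel that adds $\zeta_l$ and its own copy of $N_s$. The channels are independent, so their joint mutual information is at most the sum of the individual ones. Adding their outputs and using (12), we obtain

$$I(\xi;\ \xi+\zeta+N_{1/2})\le\eta.\tag{14}$$

*Signed combinations.* Write the pair in (4) as $(R,V)=\xi^+-\xi^-$ by separating the positive and negative coefficients of the $b_j$. Both pairs $\xi^\pm=(R^\pm,V^\pm)$ satisfy (14).

By (11) and data processing, $I_1(\xi^++\zeta)\le I_1(\zeta)+\eta$. Adding the independent signal $R^+$ cannot decrease the differential entropy of $R_\zeta+N_1$. Hence (11) and (13) give

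$$H(V^++V_\zeta\mid R^++R_\zeta+N_1)\le\ln2+\varepsilon\beta+\eta.\tag{15}$$

Let $\Theta=\xi^-+\zeta+N'_{1/2}$, with fresh noise. By (14), revealing $\Theta$ decreases $H(V\mid R+N_{1/2})$ by at most $\eta$. From $\Theta$ and $R+N_{1/2}$, one can compute both $R^++R_\zeta+N_1$ and $V^-+V_\zeta$. The remaining uncertainty about $V$ is therefore bounded by (15). This proves (4). ■

### B. Proof of Lemma 2

By monotonicity, assume $K=(2LD)^4$. Let $n$ be a power of two with $T+D\le n<2(T+D)$. The right side of (4) is then at most

$$E=\ln2+(\varepsilon+1/8)\beta+Cn\ln P/D.$$

Take independent uniform $W_0,\dots,W_m$ and put $R_i=\sum_{j\ge i}b_{ij}X(W_j)$. Since $b_{ii}(1)=1$ and $b_{ij}(1)=0$ for $j>i$, Lemma 1 gives

$$H(W_i\mid R_i+N_{1/2})\le E.\tag{16}$$

We work in $\mathbb R[z]/(z^n+1)$. Multiplication is diagonal in the unitary Fourier basis indexed by the roots $\omega$ of $z^n+1$. This polynomial is irreducible over $\mathbb Q$. Its resultant with $b_{0m}$ is thus a nonzero integer, so

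$$\prod_\omega|b_{0m}(\omega)|\ge1.\tag{17}$$

In particular, each $\Pi_i=r_1\cdots r_i$ is invertible.

Let $Z$ be real Gaussian noise with spectrum $\frac12\min_{0\le i\le m}|\Pi_i(\omega)|^2$, and put $O=R_0+Z$. From $O$ and $W_0,\dots,W_{i-1}$, one can compute $R_i+Z/\Pi_i$. The noise $Z/\Pi_i$ has spectrum at most $1/2$, so adding independent Gaussian noise turns it into $N_{1/2}$. By (16) and the chain rule,

$$(m+1)(\beta-E)\le I(W_0,\dots,W_m;O).\tag{18}$$

We have $|b_{0j}|\le\Omega$ and $1/|\Pi_i|=|b_{im}|/|b_{0m}|\le\Omega/|b_{0m}|$. The signal-to-noise ratio of $O$ at $\omega$ is therefore at most

$$2(m+1)^2\left(\frac{\Omega(\omega)^2}{|b_{0m}(\omega)|}\right)^2\mathbb E|\hat X(\omega)|^2 .$$

The ratio in parentheses is at least one, and the average of $\mathbb E|\hat X(\omega)|^2$ over $\omega$ is at most $P$. The capacity bound for parallel Gaussian channels, Jensen's inequality and (17) give

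$$I(W_0,\dots,W_m;O)\le\frac n2\ln\big(1+2(m+1)^2P\big)+2\sum_\omega\ln\Omega(\omega).$$

Combine this with (18), use $m+1\le D$, and divide by $T$. Since $\ln\Omega$ is continuous, letting $T\to\infty$ and $\varepsilon\to0$ proves (5). ■

### C. Proof of Lemma 3

Write $M=M_x$, $\ell=\ln x$ and $\rho=1-1/x$. From $\rho|1-e^{\mathrm i\theta}|^2\le|1-\rho e^{\mathrm i\theta}|^2$, we obtain

$$\ln|1-e^{\mathrm i\theta}|\le\frac1x-\sum_{t\ge1}\frac{\rho^t}{t}\cos t\theta,\qquad\sum_{t\ge1}\frac{\rho^t}t=\ell.\tag{19}$$

This passage from products to cosine sums is standard in the Erdős–Szekeres problem [16], [17]. Summing geometric series and dropping the nonpositive terms with $z^t=1$ gives

$$\ln M(z)\le1+\sum_{t:\,z^t\ne1}\frac{\rho^t}{t}\min\Big\{x,\frac2{|1-z^t|}\Big\}.\tag{20}$$

Both (19) and (20) hold for every integer $x\ge2$.

*Step 1: an integer multiplier with cyclotomic zeros.* We construct $Q\in\mathbb Z[z]$, a product of factors $1-z^l$ with $l\le x$, such that

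$$\deg Q\le Cx^2\ell^3,\qquad |Q|M\le e^{C\ell^4}.\tag{21}$$

Without the weight $M$, products of this size are due to Belov and Konyagin [18].

Choose $N$ uniformly from $\{1,2,4,\dots,x\}$, and then $\nu$ uniformly from $\{0,\dots,N-1\}$. For $0<\theta\le\pi$, put

$$\mu(\theta)=\min\{x\theta,1\},\qquad g_\nu(\theta)=\frac{\sin((\nu+\frac12)\theta)}{\mu(\theta)}.$$

Each $g_\nu$ is bounded by one in absolute value and is $x$-Lipschitz. Given $N$, the mean of $\sin((\nu+\frac12)\theta)$ is

$$\frac{\sin^2(N\theta/2)}{N\sin(\theta/2)}\ge0.$$

For the largest admissible $N$ with $N\theta\le\pi$, this is at least $2N\theta/\pi^2\ge\mu(\theta)/5$. Thus $\mathbb Eg_\nu(\theta)\ge c/\ell$.

Take $S=\lceil C\ell^3\rceil$ independent samples. Hoeffding's inequality on a net of $O(x\ell)$ points gives a choice $\nu_1,\dots,\nu_S$ with $\sum_sg_{\nu_s}\ge4$ throughout $(0,\pi]$. Define

$$Q=\prod_{s=1}^S\prod_{l=1}^{\nu_s}(1-z^l).$$

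Recall that $\sum_{l=1}^\nu\cos l\theta=\frac{\sin((\nu+1/2)\theta)}{2\sin(\theta/2)}-\frac12$. Also $|\sin((\nu+\frac12)\theta)|\le2\mu(\theta)$ for $0\le\nu\le x$. Hence, for every interval $I\subseteq\{1,\dots,x\}$,

$$\sum_{s=1}^S\sum_{l=1}^{\nu_s}\cos l\theta+\sum_{l\in I}\cos l\theta\ge-\frac S2.$$

By symmetry and periodicity, this holds for all real $\theta$. Applying (19) gives $\ln(|Q|M)\le S+1+S\ell/2$, which proves (21).

*Step 2: the weight near roots of unity.* Let $\zeta$ be a root of unity of order $p\le x$, where $p$ need not be prime. We claim that, with $\Delta=Cx^2\ell$,

$$M(\zeta e^{\mathrm i\delta})\le M(\zeta)^2e^{\Delta|\delta|}.\tag{22}$$

Put $z=\zeta e^{\mathrm i\delta}$ and let $l\le x$. If $p\nmid l$, then

$$|1-z^l|\le|1-\zeta^l|\exp\big(x|\delta|/|1-\zeta^l|\big),$$

and the sum of $1/|1-\zeta^l|$ over these $l$ is at most $Cx\ell$. If $p\mid l$, then $|1-z^l|\le x|\delta|\le p^{-1}e^{px|\delta|}$, and there are at most $x/p$ such $l$.

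The multiples of $p$ cut an interval into at most two end pieces and some complete pieces. At $\zeta$, each end piece has product at most $M(\zeta)$. Each complete piece has product exactly $p$, which is cancelled by one of the factors $p^{-1}$. This proves (22).

Now let $\zeta$ be uniform among the primitive $p$-th roots. If $p\nmid t$, then $\zeta^t$ is uniform among the primitive roots of some order $1<p'\le x$. With Euler's function $\varphi$ and the bound $p'/\varphi(p')\le1+\log_2p'$, we have

$$\mathbb E\frac1{|1-\zeta^t|}\le\frac{Cp'\ln p'}{\varphi(p')}\le C\ell^2.$$

By (20),

$$\mathbb E\ln M(\zeta)\le C\ell^3.\tag{23}$$

*Step 3: a real multiplier without cyclotomic zeros of small order.* For $N\in\{1,2,4,\dots,x\}$, put $n_N=\lceil e\pi\Delta/N\rceil$. Define

$$\chi(\delta)=\prod_N\left(\frac{\sin(n_N\delta/2)}{n_N\sin(\delta/2)}\right)^{2N}.$$

This is a nonnegative even trigonometric polynomial of degree at most $C\Delta\ell$, with $\chi(0)=1$. Every factor is at most one. For $N/\Delta\le|\delta|\le\pi$, the factor indexed by $N$ is at most $e^{-2N}$. Hence

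$$\chi(\delta)\le\exp\big(1-\min\{\Delta|\delta|,x\}\big),\qquad|\delta|\le\pi.$$

Put $F(z)=\sum_\zeta M(\zeta)^{-2}\chi(\arg(z/\zeta))$, summed over the roots of unity of order at most $x$. There are at most $x^2$ terms, and conjugation symmetry makes the coefficients of $F$ real. By (22) and $M\le2^x$,

$$FM\le ex^2,\qquad F(\zeta)\ge M(\zeta)^{-2}.\tag{24}$$

Multiply $F$ by a power of $z$ to obtain a polynomial $\tilde F$ of degree at most $Cx^2\ell^2$.

*Step 4: no short dual vectors.* Let $n=2\deg Q+\deg\tilde F+1\le Cx^2\ell^3$. Give the real polynomials of degree less than $n$ the norm $\|f\|=\max_{|z|=1}|f|M$. We claim that every nonzero linear functional $U$ with integer values on integer polynomials has dual norm at least $1/A$, where $A=e^{C\ell^4}$ with $C$ large. The argument is a quantitative form of the classical rigidity of integer sequences with a spectral gap; see, e.g., [19].

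Suppose that $U$ has smaller norm. By (21), the integers $U(z^tQ)$ have magnitude less than one for $0\le t<n-\deg Q$, so they vanish. Thus $U$ descends to $\mathbb R[z]/(Q)$ and extends to all polynomials. Let $G$ be the monic divisor of $Q$ of least degree such that $U$ vanishes on its multiples. It is the minimal polynomial of the integer sequence $U(z^t)$, and so it is a product of cyclotomic polynomials. Put $g=\deg G\ge1$.

By minimality, the form $U(ff')$ is nondegenerate on $\mathbb R[z]/(G)$. Its matrix $(U(z^{s+t}))_{0\le s,t<g}$ is integral, so its determinant has magnitude at least one. Multiplication by $\tilde F$ has determinant $\prod_{G(\zeta)=0}\tilde F(\zeta)$, with roots counted by multiplicity. Equations (23) and (24) therefore give

$$\big|\det\big(U(z^{s+t}\tilde F)\big)_{0\le s,t<g}\big|\ge e^{-C\ell^3g}.$$

On the other hand, every entry has magnitude at most $ex^2/A$ by (24). Hadamard's inequality bounds the determinant by $(\sqrt g\,ex^2/A)^g$. This is a contradiction, and the claim follows.

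*Step 5: transference.* For a Euclidean lattice of rank $n$, the last successive minimum times the first minimum of the dual lattice is at most $n$ [20]. By John's ellipsoid theorem, the bound for a general norm is $n^{3/2}$. Step 4 thus gives $n$ independent integer polynomials of norm at most $n^{3/2}A$. Together with the integer points of their fundamental parallelepiped, they generate all integer polynomials of degree less than $n$. All these generators have norm at most $A'=n^{5/2}A$.

Their values at $1$ have greatest common divisor one and magnitude at most $A'$. Choose a generator $f_0$ with $f_0(1)\ne0$. At most $\log_2A'$ further generators reduce the common divisor to one. In a Bézout identity for these values, reduce the coefficients of the further generators modulo $f_0(1)$. All coefficients are then at most $(A')^C$ in magnitude. The corresponding combination $a$ satisfies $a(1)=1$ and $\|a\|\le e^{C\ell^4}$. ■

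## Appendix B: Proof of the Upper Bounds in Theorem 1

For bounded $D$, both bounds follow from $\mathsf C\le\frac12\ln(1+P)$. Assume that $D$ is large, and put $\Lambda=\ln D$. Let $r_1,\dots,r_m$ be the list $1-z,\dots,1-z^x$ repeated $k$ times, so that $m=kx$. Any consecutive subproduct has modulus at most $M_x^k$ on the unit circle.

*Part 2.* Put $k=\max\{1,\lfloor c\lambda/\Lambda^4\rfloor\}$. Let $x$ be the largest power of two not exceeding $c\sqrt{D/(k\Lambda^3)}$, which is at least $4$ for large $D$. With $a$ from Lemma 3, the polynomials $a^k,r_1,\dots,r_m$ form a ladder with

$$\Omega\le e^{Ck\Lambda^4},\qquad L\le D^2e^{Ck\Lambda^4}.$$

The condition $K\ge(2LD)^4$ holds by hypothesis if $k=1$. Otherwise it follows from $\lambda\le2\ln K$ and the choice of a small $c$. Lemma 2 gives

$$\mathsf C\le\frac{C(\ln P+\Lambda^4)\Lambda^{3/2}}{\sqrt{Dk}}.$$

If $\ln P\ge\Lambda^4$, this is at most $C\Lambda^{7/2}\Psi$. Otherwise it is at most $C\Lambda^{11/2}/\sqrt D\le C\Lambda^{11/2}\Psi$.

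*Part 3.* Take $a=1$, $k=\max\{1,\lfloor\min\{D,\ln P\}/\Lambda^2\rfloor\}$ and $x=\lfloor\sqrt{D/k}\rfloor$. This is a ladder, and Lemma 2 applies for all sufficiently large $K$. Integrating (20) shows that the mean of $\ln M_x$ on the unit circle is at most $C\ln^2x$. Hence

$$\lim_{K\to\infty}\mathsf C\le\frac{C(\ln P+\Lambda^2)}{\sqrt{Dk}}.$$

Separating the cases $\ln P\ge\Lambda^2$ and $\ln P<\Lambda^2$ gives the stated bound. ■

## Appendix C: Proof of Theorem 2

### A. Construction

Sending one coordinate every $D$ samples gives $\Gamma\le D$. We show that $r2^{r-1}$ clients can be served at cost at most $2^{r+1}$, which gives $\Gamma\le CK/\ln K$. We may work over $\mathbb C$, sending real and imaginary parts in consecutive frames.

Put $n=2^r$, and split the clients into $r$ groups of size $n/2$. For $i\in\{0,\dots,n-1\}^r$, write $|i|=\sum_li_l$. Let $\mathcal Z=\{i:|i|=s\}$ be a largest level set. The inputs are indexed by $\mathcal Z$.

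Client $u$ in group $l$ has a vector $v_u\in\mathbb C^n$ with nonzero entries. If the line through $i$ in direction $l$ meets $\mathcal Z$ at $y$, the client sets

$$A_u(i)=w_u(y)\,v_u(i_l)/v_u(y_l).$$

Otherwise it sets $A_u(i)=0$. It transmits only the entries with $0<\big||i|-s\big|<n$, of which there are at most $(2n-2)|\mathcal Z|$.

Give each such entry one OFDM symbol, with a large prime number $N$ of subcarriers and a cyclic prefix of length $D-1$. Run $N-1$ copies of the scheme. Copy $\omega\in\{1,\dots,N-1\}$ sends entry $i$ on subcarrier $(|i|-s)\omega\bmod N$, so different copies do not collide. For large $N$, the cost is at most $2n$.

In copy $\omega$, the delay of client $u$ multiplies entry $i$ by $h_u^{|i|-s}$, where $h_u=e^{-2\pi\mathrm i\omega d_u/N}$. The PS thus knows the array

$$\tilde A(i)=\sum_uh_u^{|i|-s}A_u(i)$$

outside $\mathcal Z$. On $\mathcal Z$, this array is the desired sum.

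Let $E_l$ be the span of the vectors $(h_u^tv_u(t))_t$ over group $l$. Then $\tilde A$ lies in the kernel of the quotient map

$$(\mathbb C^n)^{\otimes r}\longrightarrow\bigotimes_{l=1}^r\mathbb C^n/E_l.\tag{25}$$

It suffices that (25) be injective on arrays supported in $\mathcal Z$. Together with $\dim E_l=n/2$, this is a Zariski-open condition on the spanning vectors.

The condition is satisfiable. Let $E_l$ be spanned by the differences $e_t-e_{t'}$, where $t$ and $t'$ differ only in their $l$-th binary digit. If two distinct indices have the same image, their levels differ by a nonempty signed sum of distinct powers of two. Such a sum is nonzero, so the indices cannot both lie in $\mathcal Z$.

For each of the finitely many choices of $\omega$ and the offsets, the phases act invertibly on the vectors $v_u$. Generic vectors therefore work for all choices at once.

### B. A Concentration Lemma for Subspaces

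**Lemma 4.** Let $\mathcal Q_1,\mathcal Q_2,\dots$ be i.i.d. subspaces of $\mathbb R^B$, taking finitely many values, with mean dimension at most $B/256$. For each power of two $j$, there is a fixed subspace $\mathcal F$ of dimension at most $B/2$ such that the image of $\mathcal Q_1\cap\dots\cap\mathcal Q_j$ modulo $\mathcal F$ has mean dimension at most $16^{-j-1}B$.

*Proof:* Put $\epsilon_i=2^{-i-4}16^{-2^i}$. Suppose that, in the current quotient, the image $\mathcal A$ of an intersection of $2^i$ samples has mean dimension at most $\epsilon_iB$. This holds for $i=0$.

Let $\mathcal A'$ be an independent copy, and let $\mathcal S_t$ be the sum of $t$ further copies. The dimension of $\mathcal A\cap\mathcal A'$ modulo $\mathcal S_t$ is at most

$$\dim\big(\mathcal A\cap(\mathcal S_t+\mathcal A')\big)-\dim(\mathcal A\cap\mathcal S_t).$$

The expectations telescope in $t$. For $t$ uniform on $\{0,\dots,h-1\}$, with $h=4\cdot16^{2^i}$, their average is at most $\epsilon_iB/h$. Also $\mathbb E\dim\mathcal S_t\le h\epsilon_iB/2$.

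Some realization of $\mathcal S_t$ satisfies both bounds with a factor two. It has dimension at most $2^{-i-2}B$, and passing to the quotient by it leaves mean dimension at most $2\epsilon_iB/h=\epsilon_{i+1}B$. The removed dimensions sum to at most $B/2$. ■

### C. Converse

Consider a scheme of cost $\gamma\ge1$, and suppose $\gamma\le D/15$. Put $m=\lceil4\gamma\rceil$ and $g=\lceil256\gamma\rceil$, so that $3m\le D$. Let $j$ be the least power of two with $2^j\ge m+1$. We show that $K\le jg$. This gives $K\le C\gamma\ln(2\gamma)$ and hence the theorem.

Suppose $K>jg$. Order the clients at random and give them independent uniform offsets in $\{0,\dots,2m-1\}$. The expected dimension added by each successive signal subspace is nonincreasing, and the total dimension is at most $\gamma B$. A client therefore adds at most $B/256$ dimensions, on average, to the span of $g$ others.

Consequently, we can fix a client $u$ and $j$ disjoint groups of other clients, with offsets and signal spans $\mathcal U_1,\dots,\mathcal U_j$, such that

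$$\mathcal Q(i,s)=\{w:z^sV_uw\in\mathcal U_i\}^\perp$$

has mean dimension at most $B/256$ for uniform $i\in\{1,\dots,j\}$ and $s\in\{0,\dots,2m-1\}$. Apply Lemma 4 to this distribution to obtain $\mathcal F$.

Delay group $i$ by a further $\tau_i$, chosen independently and uniformly from $\{0,\dots,m-1\}$. All offsets remain below $D$. For $0\le\delta\le m$, put

$$\mathcal R_\delta=\bigcap_{i=1}^j\mathcal Q(i,\ m-1+\delta-\tau_i).$$

This has the law of an intersection of $j$ independent samples, conditioned on their group indices being distinct and their positions lying in $\{\delta,\dots,\delta+m-1\}$. That event has probability $2^{-j}j!/j^j\ge(2e)^{-j}$. The mean dimension of $\mathcal R_\delta$ modulo $\mathcal F$ is thus at most $2^{-j}B/16$. We can therefore fix the $\tau_i$ so that

$$\mathcal W=\Big(\mathcal F+\sum_{\delta=0}^m\mathcal R_\delta\Big)^\perp$$

has dimension at least $B/4$.

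Put $\mathcal U=\sum_iz^{\tau_i}\mathcal U_i$ and $V=z^{m-1}V_u$. Taking orthogonal complements shows that $z^\delta V\mathcal W\subseteq\mathcal U$ for $0\le\delta\le m$. By (2), there is a linear map $\phi$ on $\mathcal U$ that returns the sum of the groups' inputs. Applying (2) again, with client $u$ at offset $m-1+\delta$, gives

$$\phi(z^\delta Vw)=w,\qquad w\in\mathcal W.$$

Let $\mathcal E_k=\sum_{\delta<k}z^\delta V\mathcal W$. For $1\le k\le m$, the map $\phi$ vanishes on $(1-z)\mathcal E_k$ and is injective on $V\mathcal W$. Both spaces lie in $\mathcal E_{k+1}$, and multiplication by $1-z$ is injective. Hence $\dim\mathcal E_{k+1}\ge\dim\mathcal E_k+\dim\mathcal W$, and

$$\gamma B\ge\dim\mathcal E_{m+1}\ge(m+1)B/4>\gamma B.$$

This contradiction completes the proof. ■

## References

[1] Z. Zheng, Y. Deng, W. Yi, H. Shin, and A. Nallanathan, "Over-the-air computation enabled semi-asynchronous wireless federated learning."

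[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[4] T. M. Cover, R. J. McEliece, and E. C. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, 1981.

[5] H. Najafi, M. O. Damen, and A. Hjørungnes, "Asynchronous compute-and-forward," *IEEE Trans. Commun.*, 2013.

[6] P.-C. Wang, Y.-C. Huang, and K. R. Narayanan, "Asynchronous physical-layer network coding with quasi-cyclic codes," *IEEE J. Sel. Areas Commun.*, 2015.

[7] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," *IEEE Trans. Wireless Commun.*, 2022.

[8] H. Hellström, S. Razavikia, V. Fodor, and C. Fischione, "Optimal receive filter design for misaligned over-the-air computation," 2023.

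[9] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[10] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," *arXiv:2605.28453*, 2026.

[11] S. M. Azimi-Abarghouyi, "Occupancy-domain over-the-air computation," *arXiv:2609.11289*, 2026.

[12] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," *arXiv:2606.06770*, 2026.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[14] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.

[15] S. A. Jafar, "Blind interference alignment," *IEEE J. Sel. Topics Signal Process.*, 2012.

[16] P. Erdős and G. Szekeres, "On the product $\prod_{k=1}^n(1-z^{a_k})$," *Acad. Serbe Sci. Publ. Inst. Math.*, 1959.

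[17] A. M. Odlyzko, "Minima of cosine sums and maxima of polynomials on the unit circle," *J. London Math. Soc.*, 1982.

[18] A. S. Belov and S. V. Konyagin, "An estimate of the free term of a non-negative trigonometric polynomial with integer coefficients," *Izv. Math.*, 1996.

[19] A. Borichev, M. Sodin, and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," in *50 Years with Hardy Spaces*, 2018.

[20] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, 1993.
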